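\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\Poi}{\mathsf{Poi}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Private Stochastic Saddle Points and Variational Inequalities:\\ Near Optimal Rates in Every $\ell_p$ Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the optimal strong gap for $(\epsilon,\delta)$-differentially private stochastic saddle point problems (SSP) in the $\ell_p/\ell_q$ setup and monotone stochastic variational inequalities (SVI) in the $\ell_p$ setup, for all $p,q\in[1,\infty]$. Bassily, Guzm\'an and Menart treated $p,q\in[1,2]$, and for SVIs they required a Lipschitz operator. We only require the operator to be bounded. With $n$ samples in dimension $d$, let $N=\min\{n,n^2\epsilon^2/d\}$. We show that the rate for $p>2$ is $\tilde\Theta(\min\{1,N^{-1/p},d^{1/2-1/p}N^{-1/2}\})$. In high dimension the upper bound is a polynomial improvement even for private stochastic convex optimization, where the optimal rate for $p>2$ was an open problem. For $p,q\in[1,2]$, including the Euclidean case, we improve the logarithmic factors of the known bounds at no cost in gradient complexity. The proof has two main components. One is a regularization scheme with a single moving center, which controls the population gap without a stability argument. The other is a private operator oracle that uses sparse Poisson noise.
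\end{abstract}

\section{Introduction}
In a stochastic saddle point problem (SSP), we receive $n$ independent samples from an unknown distribution $\cD$ and must approximately solve
\[
\min_{w\in\cZ_1}\max_{\theta\in\cZ_2}\Big\{F_\cD(w,\theta):=\E_{x\sim\cD}[f(w,\theta;x)]\Big\},
\]
where $f$ is convex in $w$ and concave in $\theta$. Stochastic convex optimization (SCO) is the case with no second player. A more general model is the stochastic variational inequality (SVI). There each sample defines a monotone operator $g(\cdot\,;x)$, the mean operator is $G_\cD$, and one looks for $z^*\in\cZ$ with
\[
\ip{G_\cD(z)}{z^*-z}\le 0\qquad\text{for all }z\in\cZ.
\]

When the samples are records of individuals, one wants to solve these problems under differential privacy (DP). The achievable accuracy depends on the norm in which the domain and the operator are bounded. For $\ell_p$ norms with $p\le2$, Bassily, Guzm\'an and Menart \cite{BGM24} obtained the rate $\tilde O(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon})$ on the strong gap, both for SSPs and for SVIs with a Lipschitz operator. For $p>2$ the optimal rate was not known even for SCO \cite{BGN21,VHA25}. This paper gives the rate for every $p$, with no continuity assumption on the operator.

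\subsection{Contributions}
Define
\begin{equation}\label{eq:rate}
N=\min\Big\{n,\frac{n^2\epsilon^2}{d}\Big\},\qquad
\cE_p(d)=\begin{cases}\min\{1,\;N^{-1/2}\}, & 1\le p\le 2,\\[2pt]
\min\{1,\;N^{-1/p},\;d^{1/2-1/p}N^{-1/2}\}, & 2<p\le\infty.\end{cases}
\end{equation}
Up to logarithmic factors, $\cE_p(d)$ is the classical non-private rate with $N$ samples.

Our main result (Theorem~\ref{thm:ssp}) concerns $\ell_p/\ell_q$ SSPs with arbitrary $p,q\in[1,\infty]$. Suppose player $b\in\{1,2\}$ has dimension $d_b$, diameter $D_b$ and Lipschitz constant $L_b$. We give an $(\epsilon,\delta)$-DP algorithm with expected strong gap
\[
\tilde O\big(L_1D_1\,\cE_p(d_1)+L_2D_2\,\cE_q(d_2)\big).
\]
This is optimal up to logarithmic factors, which are uniform in $p$ and $q$. For $p>2$ and $d>N\ge1$, the previous bound was $\tilde O(d^{1/2-1/p}N^{-1/2})$, already for SCO. Ours is
\[
\tilde O\Big(\frac1{n^{1/p}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/p}\Big),
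\]
which is smaller by a factor $(d/N)^{1/2-1/p}$ and matches the lower bound of \cite{VHA25}. For instance, if $p=4$, $\epsilon=1$ and $d=n^{4/3}$, the previous bound is vacuous and the optimal rate is $\tilde\Theta(n^{-1/6})$.

The same algorithm attains strong gap $\tilde O(LD\,\cE_p(d))$ for SVIs with any bounded monotone operator (Theorem~\ref{thm:svi}). The general SVI theorem of \cite{BGM24} assumes a $\beta$-Lipschitz operator, and its statistical term grows with $\beta D^2$. Our bound has no such term, so it is new for $p=2$ as well.

Finally, for $p,q\in[1,2]$ our bound is smaller than that of \cite{BGM24} by a factor of order at least $\kappa\sqrt{\log n}$. Here $\kappa$ ranges from $1$ in $\ell_2$ to about $\log d$ in $\ell_1$. The number of gradient evaluations is no larger than theirs. For $p>2$ we use up to $n^2$ evaluations, and we do not claim that this count or our logarithmic factors are optimal.

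\subsection{Related Work}
The optimal rate for Euclidean DP-SCO is due to \cite{BFTT19}, and $p\in[1,2)$ was treated in \cite{AFKT21,BGN21}. For $p>2$, the best upper bound was $\tilde O(\frac{d^{1/2-1/p}}{\sqrt n}+\frac{d^{1-1/p}}{n\epsilon})$ \cite{BGN21,GLL23}, which is what comparison with the Euclidean norm gives. Voitovych et al.\ \cite{VHA25} proved the lower bound $\Omega(\min\{1,(\frac d{n^2\epsilon^2})^{1/p},\frac{d^{1-1/p}}{n\epsilon}\})$ and listed the minimax rate as open.

Private SSPs and SVIs were first studied systematically in \cite{BG22}. Near optimal strong gap bounds were obtained in \cite{BGM23} for Euclidean SSPs, and then in \cite{BGM24}, the work closest to ours. Both use the recursive regularization of \cite{AZ18}. From them we take the plan of solving increasingly regularized problems on disjoint batches while tracking the population solutions. That plan is related to the localization method of \cite{FKT20}. Our outer loop can be viewed as an inexact proximal point method \cite{Roc76} with shrinking steps, and our inner loop is regularized dual averaging \cite{Nes09,Xia10}. Measuring the sampling error only at the population solution is a classical device in sample average approximation \cite{SDR09}.

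Our Poisson oracle also has precursors. Splitting coordinates by magnitude was used for statistical query mean estimation in \cite{FGV17}. Suppressing small counts is standard for private histograms \cite{KKMN09}, and hiding counts in data-independent background counts is standard in the shuffle model \cite{BBGN19}. The bias of private estimators of sparse gradients was studied, in Euclidean geometry, in \cite{GGK24}.

\section{Preliminaries}
We assume $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/e$. The conjugate exponent of $p$ is $p^*$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides a fixed polynomial in $\log n$, $\log d$ and $\log(1/\delta)$.

\paragraph{Stochastic Monotone Operators.}
The domain $\cZ=\prod_b\cZ_b\subset\re^d$ has one or two blocks. Each $\cZ_b\subset\re^{d_b}$ is nonempty, compact and convex, with $\ell_{p_b}$-diameter at most $D_b>0$. On block $b$ we write $\|\cdot\|$ for $\|\cdot\|_{p_b}$ and $\|\cdot\|_*$ for $\|\cdot\|_{p_b^*}$. The operator $g:\cZ\times\cX\to\re^d$ is measurable, and for all $z,z',x,b$,
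\[
\ip{g(z;x)-g(z';x)}{z-z'}\ge0,\qquad \|g_b(z;x)\|_*\le L_b,
\]
where $L_b>0$. We let $G_\cD(z)=\E_{x\sim\cD}[g(z;x)]$, and $G_S(z)$ is the average of $g(z;x)$ over a dataset $S$.

\paragraph{Gap Functions.}
The VI-gap of a point is $\gap_{\rm VI}(z)=\sup_{y\in\cZ}\ip{G_\cD(y)}{z-y}$. An $\ell_p/\ell_q$ SSP has $p_1=p$, $p_2=q$ and $g=[\nabla_wf,-\nabla_\theta f]$ for some selection of subgradients. Its SP-gap is
\[
\gap_{\rm SP}(w,\theta)=\max_{\theta'\in\cZ_2}F_\cD(w,\theta')-\min_{w'\in\cZ_1}F_\cD(w',\theta).
\]
With only the first block, this is the excess risk in SCO. The \emph{strong gap} of an algorithm is the expected gap of its output, over $S\sim\cD^n$ and the algorithm's randomness. Statements about $\gap$ apply to $\gap_{\rm VI}$ always, and to $\gap_{\rm SP}$ whenever $g$ comes from a loss. Each gap is a supremum of Lipschitz functions, so
\begin{equation}\label{eq:lip}
\gap(z)\le\gap(z')+\textstyle\sum_bL_b\|z_b-z_b'\|.
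\end{equation}

\paragraph{Inequalities in $\ell_p$.}
We use the following standard results.
\begin{fact}[\cite{BCL94,vBE65}]\label{fact:lp}
For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$. Independent centered random vectors $X_i$ satisfy $\E\|\sum_iX_i\|_r^2\le(r-1)\sum_i\E\|X_i\|_r^2$ for $2\le r<\infty$, and $\E\|\sum_iX_i\|_r^r\le2\sum_i\E\|X_i\|_r^r$ for $1\le r\le2$.
\end{fact}

\paragraph{Differential Privacy.}
Two datasets are adjacent if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in B]\le e^\epsilon\Pr[\mathcal A(S')\in B]+\delta$ for all adjacent $S,S'$ and all events $B$. Its \emph{R\'enyi cost} of order $\omega>1$ is the supremum over adjacent $S,S'$ of the R\'enyi divergence $\mathsf D_\omega(\mathcal A(S)\|\mathcal A(S'))$.

\begin{fact}[\cite{Mir17}]\label{fact:rdp}
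R\'enyi costs of a fixed order add under adaptive composition. Cost $\epsilon'$ at order $\omega$ implies $(\epsilon'+\frac{\ln(1/\delta)}{\omega-1},\delta)$-DP. Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ has cost at most $\omega\Delta^2/(2\sigma^2)$.
\end{fact}

\section{Regularization with a Single Moving Center}\label{sec:reg}
This section reduces the population problem to estimating the empirical operator. Throughout the section, $D_b=1$ and $1<p_b<\infty$. Section~\ref{sec:rates} removes both restrictions. Put
\[
m_b=\max\{2,p_b\},\qquad s_b=m_b^*,\qquad m=\max_bm_b,\qquad\kappa=\max_b\max\Big\{1,\frac1{p_b-1}\Big\}.
\]
Our regularizer and its Bregman divergence are
\[
\psi(a)=\sum_b\frac{\|a_b\|^{m_b}}{m_b},\qquad V(a',a)=\psi(a')-\psi(a)-\ip{\nabla\psi(a)}{a'-a}.
\]
The function $\psi$ is strictly convex and continuously differentiable, and $\|\nabla\psi(a)_b\|_*=\|a_b\|^{m_b-1}$.

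\begin{algorithm}[h]
\caption{Recentered Regularization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S\in\cX^n$, oracle $\cO$, horizon $T$, parameter $\lambda>0$
\STATE Set $\gamma=\frac1{8m+2}$, $K=\lceil\gamma^{-1}\ln n\rceil$, $n'=\lfloor n/K\rfloor$, $r_t=(1-\gamma)^{t-1}$ and $W_k=\frac{k(k+1)}2$
\STATE Take disjoint batches $S_1,\dots,S_K$ of size $n'$, and fix a data-independent $c_1\in\cZ$
\FOR{$t=1$ to $K$}
\FOR{$k=1$ to $T$}
\STATE $u_k=\argmin\big\{\ip{\sum_{j<k}jy_j}{u}+W_k\psi(u)\ :\ c_t+r_tu\in\cZ\big\}$
\STATE $y_k=\cO(S_t,\,c_t+r_tu_k)/\lambda$
\ENDFOR
\STATE $\hat a_t=\sum_{k=1}^Tku_k/W_T$ \ and \ $c_{t+1}=c_t+2\gamma r_t\hat a_t$
\ENDFOR
\STATE \textbf{Output:} $c_{K+1}$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Overview.}
Round $t$ of Algorithm~\ref{alg:main} approximately solves the variational inequality for the operator
\begin{equation}\label{eq:regop}
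z\mapsto G_\cD(z)+\lambda\nabla\psi\big((z-c_t)/r_t\big).
\end{equation}
The center then moves a fraction $2\gamma$ of the way to the approximate solution $c_t+r_t\hat a_t$, so it stays in $\cZ$. The radius shrinks by the smaller fraction $\gamma$. Unlike in recursive regularization, the old regularizer is discarded. The data are accessed only through $\cO$, which uses fresh randomness at each call and may be biased.

\begin{definition}\label{def:oracle}
An oracle $\cO$ has \emph{accuracy $(\alpha_b)_b$ at horizon $T$} if, for all $S'\in\cX^{n'}$, $z\in\cZ$ and blocks $b$, the output $Y=\cO(S',z)$ satisfies
\[
\|\E Y_b-G_{S'}(z)_b\|_*\le\alpha_b\qquad\text{and}\qquad\big(\E\|Y_b\|_*^{s_b}\big)^{1/s_b}\le\alpha_bT^{1/m_b}.
\]
\end{definition}

\paragraph{Guarantee of Recentered Regularization.}
The following theorem is proved in Appendix~\ref{app:reg}.

\begin{theorem}\label{thm:reg}
Suppose $n\ge K$ and $\cO$ has accuracy $(\alpha_b)_b$ at horizon $T$. Let
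\[
e_b=\alpha_b+\frac{\sqrt\kappa L_b}{(n')^{1/m_b}},\qquad\lambda=\sum_b(\kappa^2K)^{1/s_b}e_b.
\]
Then Algorithm~\ref{alg:main} satisfies $\E[\gap(c_{K+1})]=O(\lambda)$.
\end{theorem}

\paragraph{Key Proof Ideas.}
Since $G_\cD$ may be discontinuous, its value at a solution says little. We call $v\in\re^d$ a \emph{residual at} $z\in\cZ$ if
\[
\ip{G_\cD(y)-v}{y-z}\ge0\qquad\text{for all }y\in\cZ.
\]
A point with a small residual has a small gap. The population solution of \eqref{eq:regop} is the unique point $z_t^*=c_t+r_ta_t\in\cZ$ at which $-\lambda\nabla\psi(a_t)$ is a residual. Lemma~\ref{lem:res} proves both claims. It therefore suffices to show that the rescaled solution $a_{K+1}$ is bounded. Then $z^*_{K+1}$ has a residual of order $\lambda$ and lies within $O(1/n)$ of the output.

We measure the size of $a_t$ by $\Phi(a)=\ip{\nabla\psi(a)}a-\psi(a)=\sum_b\|a_b\|^{m_b}/s_b$. The update of the center is chosen so that $\Phi$ grows only by the Bregman error of the inner loop.

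\begin{lemma}\label{lem:pot}
For every $t\le K$, we have $\Phi(a_{t+1})\le\Phi(a_t)+28\kappa V(\hat a_t,a_t)$.
\end{lemma}

In the Euclidean case, this says that the errors of the rounds add in squares, which accounts for the saving of $\sqrt{\log n}$. To bound $V(\hat a_t,a_t)$ we need generalization. The next lemma reduces it to the concentration of a single average of independent vectors.

\begin{lemma}\label{lem:gen}
Let $v$ be a residual at $z^*$, and let $\eta>0$. There is a measurable $\tilde g:\cX\to\re^d$ with $\|\tilde g_b(x)\|_*\le L_b$ such that, for every dataset $S$ and every $z\in\cZ$,
\[
\ip{G_S(z)-v}{z-z^*}\ge\ip{\Delta_S}{z-z^*}-\eta,\qquad\text{where }\Delta_S=\frac1{|S|}\sum_{x\in S}\tilde g(x)-\E_{x\sim\cD}[\tilde g(x)].
\]
\end{lemma}

The inequality holds for all $z$ at once, so it applies to the data-dependent iterates. It replaces the stability argument of \cite{BGM24}, which is where that work uses Lipschitzness of the operator.

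\section{Near Optimal Rates for All Private $\ell_p/\ell_q$ Saddle Point Problems}\label{sec:rates}
\paragraph{Setup.}
Replacing $z_b$ by $z_b/D_b$ and $g_b$ by $D_bg_b$ preserves monotonicity and both gaps. It makes the diameter $1$ and the operator bound $L_bD_b$. We may also \emph{clip} $p_b$, replacing it by the nearest point of $[1+\frac1{\ln(ed_b)},\,1+\ln(ed_b)]$. This changes $1/p_b$ by at most $1/\ln(ed_b)$, so it increases $L_bD_b$ by a factor of at most $e$. After clipping,
\begin{equation}\label{eq:clip}
\kappa\le\ln(ed),\qquad K=O(\ln(ed)\ln n).
\end{equation}

Fix $\omega=3\ln(1/\delta)/\epsilon\ge3$. Our oracles treat the blocks independently, with R\'enyi cost at most $\epsilon/(4T)$ at order $\omega$ for each block and each call. A record belongs to at most one batch, so the total cost is at most $\epsilon/2$. Since $\omega-1\ge2\ln(1/\delta)/\epsilon$, Algorithm~\ref{alg:main} is then $(\epsilon,\delta)$-DP by Fact~\ref{fact:rdp}. In the next two paragraphs we consider one block and drop the index $b$.

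\paragraph{A Private Oracle for $p\le2$.}
Here we add Gaussian noise to $G_{S'}(z)$.

\begin{lemma}\label{lem:gauss}
For $1<p\le2$ and any $T$, there is an oracle with R\'enyi cost at most $\epsilon/(4T)$ and accuracy
\[
\alpha=O\Big(L\Big[\frac1{\sqrt T}+\frac{\sqrt{\kappa d\ln(1/\delta)}}{n'\epsilon}\Big]\Big).
\]
\end{lemma}

\paragraph{A Private Oracle for $p>2$.}
Now the dual norm is $\ell_s$ with $s=p^*<2$. To motivate the construction, take $T\approx n^2\epsilon^2/d$, so that each call needs noise of variance about $1/d$ per coordinate. Gaussian noise of this variance has $\ell_s$ norm about $d^{1/2-1/p}$. Noise whose coordinates are $\pm1$ with probability $1/d$, and zero otherwise, has the same variance and constant $\ell_s$ norm. To make such sparse noise private, we encode the signal in the intensities of Poisson variables.

Let $\cH=\{\pm2^ld^{-1/s}:l=0,1,\dots,\lceil(\log_2d)/s\rceil\}$ and $H=|\cH|=O(\ln(ed))$. The largest element of $\cH$ lies in $[1,2)$. For $0<|u|\le1$, let $h(u)$ be the element of $\cH$ of least magnitude that has the sign of $u$ and satisfies $|h(u)|\ge|u|$. Put $\varphi_h(u)=u/h$ if $u\ne0$ and $h=h(u)$, and $\varphi_h(u)=0$ otherwise. Define
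\[
\tau=\frac\omega{n'},\qquad\Gamma=4Hd\tau,\qquad\zeta(\mu)=\tau\ln\frac{\Gamma+e^{\mu/\tau}}{\Gamma+1},\qquad\chi=\frac{(n')^2\epsilon}{56\,\omega HdT}.
\]

\begin{algorithm}[h]
\caption{Poisson Oracle (one block)}\label{alg:poi}
\begin{algorithmic}[1]
\REQUIRE Batch $S'=(x_1,\dots,x_{n'})$, point $z\in\cZ$
\STATE Let $u^i\in\re^d$ be the relevant block of $g(z;x_i)$, divided by $L$
\FOR{each $j\in[d]$ and $h\in\cH$}
\STATE $\mu_{jh}=\frac1{n'}\sum_i\varphi_h(u^i_j)$ \ and \ $\nu_{jh}=\frac1{Hd|h|^s}+\zeta(\mu_{jh})$
\STATE Draw $P_{jh}\sim\Poi(\chi\nu_{jh})$ independently
\ENDFOR
\STATE \textbf{Output:} $Y$, where $Y_j=\frac L\chi\sum_{h\in\cH}hP_{jh}$
\end{algorithmic}
\end{algorithm}

The first term of $\nu_{jh}$ is a background intensity. It is symmetric in $h$, so it adds no bias. The function $\zeta$ is a soft threshold, which ensures that one record changes each intensity by a factor of at most $e^{1/\omega}$. It does introduce bias, but this bias has no polynomial dependence on $d$ and no dependence on $T$.

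\begin{lemma}\label{lem:poi}
For $2<p<\infty$ and any $T$, Algorithm~\ref{alg:poi} has R\'enyi cost at most $\epsilon/(4T)$ and accuracy
\[
\alpha=O\Big(L\Big[\frac1T+\frac{d\ln(ed)\ln(1/\delta)}{(n'\epsilon)^2}+\frac{\ln^2(ed)\ln(1/\delta)}{n'\epsilon}\Big]^{1/p}\Big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rates}.

\paragraph{Main Result for DP $\ell_p/\ell_q$ SSPs.}
We now combine these oracles with Theorem~\ref{thm:reg}.

\begin{theorem}\label{thm:ssp}
Let $p_1,p_2\in[1,\infty]$. There is an $(\epsilon,\delta)$-DP algorithm that makes at most $n^2$ gradient evaluations and whose output $\bar z$ satisfies
\begin{equation}\label{eq:main}
\E[\gap_{\rm SP}(\bar z)]=\tilde O\Big(\sum_bL_bD_b\,\cE_{p_b}(d_b)\Big).
\end{equation}
If every $p_b\le2$, then with $\kappa=\max_b\min\{\frac1{p_b-1},\ln(ed_b)\}$ one can achieve
\begin{equation}\label{eq:explicit}
\E[\gap_{\rm SP}(\bar z)]=O\Big(\kappa^{3/2}\sum_bL_bD_b\Big[\frac{\ln n}{\sqrt n}+\frac{\ln^{3/2}(n)\sqrt{d\ln(1/\delta)}}{n\epsilon}\Big]\Big)
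\end{equation}
using $O\big(\min\big\{\frac{n^{3/2}\sqrt\epsilon}{\sqrt{\ln n}},\frac{n^2\epsilon^{3/2}}{\ln(n)\sqrt{d\ln(1/\delta)}}\big\}\big)$ gradient evaluations. With one block, the same bounds hold for the excess risk in DP-SCO.
\end{theorem}

\begin{proof}
We prove \eqref{eq:main} here and \eqref{eq:explicit} in Appendix~\ref{app:fast}. Take $T=n'$, so there are $K(n')^2\le n^2$ evaluations. Let $N_b=\min\{n,n^2\epsilon^2/d_b\}$. For each block, we choose a norm and an oracle as follows and rescale to unit diameter. In every case \eqref{eq:clip} holds.
\begin{itemize}
\item If $N_b<1$, clip $p_b$ and let the oracle return $0$. Then $e_b=\tilde O(L_bD_b)$.
\item If $N_b\ge1$ and $p_b\le2$, clip $p_b$ and use Lemma~\ref{lem:gauss}. Then $e_b=\tilde O(L_bD_bN_b^{-1/2})$.
\item If $N_b\ge d_b$ and $p_b>2$, use the Euclidean norm. The diameter is at most $d_b^{1/2-1/p_b}D_b$, and the operator bound is still $L_b$. Lemma~\ref{lem:gauss} gives $e_b=\tilde O(L_bD_bd_b^{1/2-1/p_b}N_b^{-1/2})$.
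\item If $1\le N_b<d_b$ and $p_b>2$, clip $p_b$ to $\bar p\in(2,p_b]$ and use Lemma~\ref{lem:poi}. Here $N_b^2\le N_bd_b\le n^2\epsilon^2$, so each of the three terms in its bracket is $\tilde O(1/N_b)$. Since $N_b^{-1/\bar p}\le N_b^{-1/p_b}$, we get $e_b=\tilde O(L_bD_bN_b^{-1/p_b})$.
\end{itemize}
Thus $e_b=\tilde O(L_bD_b\cE_{p_b}(d_b))$ in all cases, and Theorem~\ref{thm:reg} gives \eqref{eq:main} when $n\ge K$. If $n<K$, then $\cE_{p_b}(d_b)\ge K^{-1/2}$, and any fixed point of $\cZ$ satisfies \eqref{eq:main}.
\end{proof}

For $\delta\le1/n$, Theorem~\ref{thm:lower} in Appendix~\ref{app:lower} shows that \eqref{eq:main} is tight up to logarithmic factors. In the bound of \cite{BGM24} corresponding to \eqref{eq:explicit}, the leading factor is $\kappa^{5/2}$, the powers of $\ln n$ are $3/2$ and $2$, and the privacy term has a further $\sqrt{\log d}$ outside the Euclidean case. The Euclidean bound of \cite{BGM23} also has the powers $3/2$ and $2$.

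\section{Variational Inequalities with Bounded Operators}
Theorem~\ref{thm:reg} holds for the VI-gap of any bounded monotone operator, and the oracles use only boundedness. Hence the proof of Theorem~\ref{thm:ssp} also gives the following.

\begin{theorem}\label{thm:svi}
Let $p\in[1,\infty]$ and let $\cZ\subset\re^d$ have $\ell_p$-diameter at most $D$. Suppose each $g(\cdot\,;x)$ is monotone and bounded by $L$ in $\ell_{p^*}$. There is an $(\epsilon,\delta)$-DP algorithm that makes at most $n^2$ operator evaluations and satisfies
\[
\E[\gap_{\rm VI}(\bar z)]=\tilde O\big(LD\,\cE_p(d)\big).
\]
For $p\le2$, the bound \eqref{eq:explicit} and its evaluation count also hold for $\gap_{\rm VI}$.
\end{theorem}

Theorem~\ref{thm:lower} uses operators that are constant in $z$. So, in the worst case over domains and up to logarithmic factors, bounded monotone operators are no harder than constant ones.

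\appendix

\section{Supplementary Lemmas}
This appendix and the next use the normalization and notation of Section~\ref{sec:reg}.

\begin{lemma}\label{lem:res}
\begin{enumerate}
\item[(a)] If $v,v'$ are residuals at $z,z'$, then $\ip{v'-v}{z'-z}\ge0$.
\item[(b)] If $v$ is a residual at $z^*$, then $\gap(z^*)\le\sum_b\|v_b\|_*$.
\item[(c)] For $c\in\cZ$ and $r,\lambda>0$, there is a unique $z^*\in\cZ$ at which $-\lambda\nabla\psi((z^*-c)/r)$ is a residual. It depends continuously on $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At $y=(z+z')/2$ we have $\ip{G_\cD(y)-v}{z'-z}\ge0$ and $\ip{G_\cD(y)-v'}{z-z'}\ge0$. Add the two.

(b) For the VI-gap, $\ip{G_\cD(y)}{z^*-y}\le\ip v{z^*-y}\le\sum_b\|v_b\|_*$. For the SP-gap, write $z^*=[w^*,\theta^*]$ and $\phi(w)=F_\cD(w,\theta^*)-\ip{v_1}w$. Fix $w$, and let $w_\tau=w^*+\tau(w-w^*)$ for $\tau\in(0,1)$. Convexity and the residual inequality at $[w_\tau,\theta^*]$ give
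\[
\phi(w)-\phi(w_\tau)\ge\ip{G_\cD(w_\tau,\theta^*)_1-v_1}{w-w_\tau}\ge0.
\]
Since $\phi$ is Lipschitz, letting $\tau\to0$ gives $F_\cD(w^*,\theta^*)-F_\cD(w,\theta^*)\le\|v_1\|_*$. The same argument applied to $-F_\cD(w^*,\cdot)$ gives $F_\cD(w^*,\theta)-F_\cD(w^*,\theta^*)\le\|v_2\|_*$.

(c) Existence is Minty's classical argument. Let $R(z)=\lambda\nabla\psi((z-c)/r)$ and $M=G_\cD+R$, which is monotone. For $y_1,\dots,y_k\in\cZ$ and a probability vector $\pi$, put $\bar y=\sum_i\pi_iy_i$. Then
\[
\sum_i\pi_i\ip{M(y_i)}{y_i-\bar y}=\frac12\sum_{i,j}\pi_i\pi_j\ip{M(y_i)-M(y_j)}{y_i-y_j}\ge0.
\]
By the minimax theorem, some $z\in\cZ$ has $\ip{M(y_i)}{y_i-z}\ge0$ for all $i$. By compactness, some $z^*$ has $\ip{M(y)}{y-z^*}\ge0$ for all $y\in\cZ$. With $y_\tau=z^*+\tau(y-z^*)$, monotonicity gives
\[
\ip{G_\cD(y)+R(y_\tau)}{y-z^*}\ge\ip{M(y_\tau)}{y-z^*}\ge0.
\]
Letting $\tau\to0$ shows that $-R(z^*)$ is a residual at $z^*$. Uniqueness follows from (a) and the strict convexity of $\psi$. The map $c\mapsto z^*$ has a closed graph and takes values in a compact set, so it is continuous.
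\end{proof}

\begin{lemma}\label{lem:geo}
Let $Q(y)=4\kappa\sum_b\|y_b\|_*^{s_b}$. For all $a,a',\hat a,y\in\re^d$,
\begin{align}
\ip y{\hat a-a}&\le V(\hat a,a)+Q(y),\label{eq:young}\\
\ip{\nabla\psi(a')-\nabla\psi(a)}{a-\hat a}&\le4mV(a,a')+14\kappa V(\hat a,a).\label{eq:three}
\end{align}
\end{lemma}
\begin{proof}
Both inequalities add over blocks, so consider one block, with exponent $p$. Put $u=\hat a-a$. For $C>0$, the three-point identity reads
\[
V(a-u/C,a')=V(a-u/C,a)+V(a,a')-\tfrac1C\ip{\nabla\psi(a')-\nabla\psi(a)}{a-\hat a}.
\]
The left side is nonnegative. So \eqref{eq:three} follows if, for some $C\le4m$,
\begin{equation}\label{eq:reflect}
C\,V(a-u/C,a)\le14\kappa V(a+u,a).
\end{equation}

\emph{Case $p>2$.} We take $C=4p$. Since $\psi$ is separable, first let $a,u$ be scalars. Taylor's formula gives $V(a+u,a)=(p-1)u^2\int_0^1(1-t)|a+tu|^{p-2}dt$. In particular,
\[
A:=4p\,V\Big(a-\frac u{4p},a\Big)\le\frac{p-1}{8p}u^2\Big(|a|+\frac{|u|}{4p}\Big)^{p-2}.
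\]
If $|u|\le4|a|$, then $A\le\frac{e(p-1)}{8p}u^2|a|^{p-2}$, while
\[
V(a+u,a)\ge(p-1)u^2|a|^{p-2}\int_0^{1/4}(1-4t)^{p-1}dt=\frac{p-1}{4p}u^2|a|^{p-2}.
\]
If $|u|>4|a|$, then $A\le\frac18(\frac38)^{p-2}|u|^p$, while
\[
V(a+u,a)\ge(p-1)|u|^p\int_{1/4}^1(1-t)(t-\tfrac14)^{p-2}dt=\frac{(3/4)^p}p|u|^p.
\]
The ratio of the two bounds is $e/2$ in the first case and $\frac89p2^{-p}<1$ in the second. Summing over coordinates proves \eqref{eq:reflect}. Both lower bounds are at least $4^{1-p}|u|^p/p$, so for vectors $V(a+u,a)\ge4^{1-p}\|u\|^p/p$. Young's inequality $\|y\|_*\|u\|\le4\|y\|_*^{p^*}/p^*+4^{1-p}\|u\|^p/p$ now gives \eqref{eq:young}.

\emph{Case $p\le2$.} Fact~\ref{fact:lp} gives $V(a+u,a)\ge\|u\|^2/(2\kappa)$, which implies \eqref{eq:young}. We prove \eqref{eq:reflect} with $C=1$. It is immediate if $a=0$ or $p=2$, so assume neither holds. Let
\[
P(a)=\frac{\|a\|^p}p,\qquad\Sigma=\|a\|^{2-p}\sum_{j:u_j\ne0}u_j^2(|a_j|+|u_j|)^{p-2}.
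\]
Then $\nabla\psi(a)=\|a\|^{2-p}\nabla P(a)$, and $\psi=\frac12(pP)^{2/p}$ is a convex function of $P$. This and Taylor's formula for $P$ give
\[
V(a+u,a)\ge\|a\|^{2-p}\big[P(a+u)-P(a)-\ip{\nabla P(a)}u\big]\ge\frac{p-1}2\Sigma\ge\frac\Sigma{2\kappa}.
\]
In the other direction, $V(a-u,a)\le\ip{\nabla\psi(a)-\nabla\psi(a-u)}u$, which equals
\begin{equation}\label{eq:split}
\|a\|^{2-p}\ip{\nabla P(a)-\nabla P(a-u)}u+\big(\|a\|^{2-p}-\|a-u\|^{2-p}\big)\ip{\nabla P(a-u)}u.
\end{equation}
The coordinates of $\nabla P$ are given by $\phi(x)=\mathrm{sign}(x)|x|^{p-1}$. Checking equal and opposite signs separately shows that $|\phi(x)-\phi(x')|\le2|x-x'|\max\{|x|,|x'|\}^{p-2}$ for $x\ne x'$. Also $\max\{|a_j|,|a_j-u_j|\}\ge(|a_j|+|u_j|)/3$. So the first term of \eqref{eq:split} is at most $6\Sigma$. The second is at most
\[
\big|\,\|a\|^{2-p}\|a-u\|^{p-1}-\|a-u\|\,\big|\cdot\|u\|\le\|u\|^2,
\]
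because $\|a\|^{2-p}\|a-u\|^{p-1}$ lies between $\|a\|$ and $\|a-u\|$. Hence $V(a-u,a)\le6\Sigma+\|u\|^2\le14\kappa V(a+u,a)$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:reg}}\label{app:reg}
\subsection{Proof of Lemma~\ref{lem:pot}}
Write $a=a_t$, $a'=a_{t+1}$, $\hat a=\hat a_t$ and $\rho=\nabla\psi(a')-\nabla\psi(a)$. Lemma~\ref{lem:res}(a) gives $\ip\rho{z_{t+1}^*-z_t^*}\le0$. By the updates of the center and the radius,
\[
\frac{z_{t+1}^*-z_t^*}{r_t}=2\gamma\hat a+(1-\gamma)a'-a=\gamma a'+(1-2\gamma)(a'-a)-2\gamma(a-\hat a).
\]
Expanding the definitions gives $\ip\rho{a'}=\Phi(a')-\Phi(a)+V(a',a)$ and $\ip\rho{a'-a}=V(a,a')+V(a',a)$. We drop the nonnegative terms $V(a',a)$ and apply \eqref{eq:three}:
\[
\gamma\big(\Phi(a')-\Phi(a)\big)+(1-2\gamma)V(a,a')\le2\gamma\ip\rho{a-\hat a}\le8m\gamma V(a,a')+28\gamma\kappa V(\hat a,a).
\]
Since $1-2\gamma=8m\gamma$, the terms in $V(a,a')$ cancel.\qed

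\subsection{Proof of Lemma~\ref{lem:gen}}
Fix $\tau\in(0,1)$. Let $U=z^*+\tau(\cZ-z^*)\subseteq\cZ$, and let $C$ be the closed convex hull of the bounded set $G_\cD(U)$. For each $z\in\cZ$, the point $y=z^*+\tau(z-z^*)\in U$ satisfies $\ip{G_\cD(y)-v}{z-z^*}\ge0$. By the minimax theorem on $C\times\cZ$, a single $u\in C$ satisfies $\ip{u-v}{z-z^*}\ge0$ for all $z\in\cZ$.

Choose a finite convex combination $\sum_i\pi_iG_\cD(y_i)$, with $y_i\in U$, that is within $\tau$ of $u$ in the dual norm of each block. Set $\tilde g(x)=\sum_i\pi_ig(y_i;x)$. Then $\|\tilde g_b(x)\|_*\le L_b$ and
\[
\ip{\E\tilde g-v}{z-z^*}\ge-2\tau\qquad\text{for all }z\in\cZ.
\]
By monotonicity, for all $x$, $z$ and $i$,
\[
\ip{g(z;x)-g(y_i;x)}{z-z^*}\ge\ip{g(z;x)-g(y_i;x)}{y_i-z^*}\ge-2\tau\textstyle\sum_bL_b.
\]
Average this over $i\sim\pi$ and $x\in S$, and add the previous inequality. The result is $\ip{G_S(z)-v-\Delta_S}{z-z^*}\ge-2\tau(1+\sum_bL_b)$. Taking $\tau$ small enough finishes the proof.\qed

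\subsection{Convergence of Recentered Regularization}
We first bound the error of one round.

\begin{lemma}\label{lem:inner}
For every $t\le K$, we have $\E[V(\hat a_t,a_t)]=O\big(\kappa\sum_b(e_b/\lambda)^{s_b}\big)$.
\end{lemma}
\begin{proof}
Condition on the earlier rounds. This fixes $c=c_t$ and $a=a_t$, and the batch $S_t$ still has law $\cD^{n'}$. Write $r=r_t$, $A=(\cZ-c)/r$, $z_k=c+ru_k$ and $\pi_k=k/W_T$.

\emph{Regret Bound:} Let $f_k(u)=\ip{y_k}u+\psi(u)$ and $F_k=\sum_{j\le k}jf_j$, with $F_0=0$. The point $u_k$ minimizes $F_k-k\ip{y_k}\cdot$ over $A$. By first-order optimality and \eqref{eq:young}, every $u\in A$ satisfies
\[
F_k(u)\ge F_k(u_k)+W_k\Big(V(u,u_k)+\Big\langle\frac{2y_k}{k+1},u-u_k\Big\rangle\Big)\ge F_k(u_k)-W_kQ\Big(\frac{2y_k}{k+1}\Big).
\]
Also $F_k(u_k)\ge\min_AF_{k-1}+kf_k(u_k)$. Telescoping and using $\min_AF_T\le F_T(a)$, we get
\[
\sum_k\pi_k\big(f_k(u_k)-f_k(a)\big)\le\sum_k\frac{W_k}{W_T}Q\Big(\frac{2y_k}{k+1}\Big).
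\]
For $s\in(1,2]$, the quantity $W_k(\frac2{k+1})^s=k(\frac2{k+1})^{s-1}$ increases with $k$. Hence $\sum_k\frac{W_k}{W_T}(\frac2{k+1})^s\le4T^{1-s}$. Definition~\ref{def:oracle} gives $\E\|y_{k,b}\|_*^{s_b}\le(\alpha_b/\lambda)^{s_b}T^{s_b-1}$. Therefore
\begin{equation}\label{eq:regret}
\sum_k\pi_k\E\big[f_k(u_k)-f_k(a)\big]\le16\kappa\sum_b(\alpha_b/\lambda)^{s_b}.
\end{equation}

\emph{Generalization:} Given $S_t$ and $y_1,\dots,y_{k-1}$, the mean of $\lambda y_k$ is $G_{S_t}(z_k)+\xi_k$, where $\|\xi_{k,b}\|_*\le\alpha_b$. Apply Lemma~\ref{lem:gen} at $z_t^*$, with residual $-\lambda\nabla\psi(a)$ and tolerance $\lambda r\eta$. Writing $\Delta=\Delta_{S_t}$, it gives
\[
\ip{G_{S_t}(z_k)/\lambda}{u_k-a}\ge\ip{\Delta/\lambda-\nabla\psi(a)}{u_k-a}-\eta.
\]
Using this and then \eqref{eq:young},
\begin{align}
\E\big[f_k(u_k)-f_k(a)\big]&\ge\E\big[V(u_k,a)+\ip{(\Delta+\xi_k)/\lambda}{u_k-a}\big]-\eta\nonumber\\
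&\ge\tfrac12\E V(u_k,a)-\tfrac12\E Q\big(2(\Delta+\xi_k)/\lambda\big)-\eta.\label{eq:lowerreg}
\end{align}
The function $\tilde g$ does not depend on $S_t$. So $\Delta_b$ is an average of $n'$ independent centered vectors of norm at most $2L_b$, and Fact~\ref{fact:lp} gives $(\E\|\Delta_b\|_*^{s_b})^{1/s_b}\le4\sqrt\kappa L_b(n')^{-1/m_b}$. Thus $\E Q(2(\Delta+\xi_k)/\lambda)=O(\kappa\sum_b(e_b/\lambda)^{s_b})$, uniformly in $\eta$. Combine \eqref{eq:regret} and \eqref{eq:lowerreg}, and let $\eta\to0$. The lemma follows because $V(\hat a_t,a)\le\sum_k\pi_kV(u_k,a)$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The choice of $\lambda$ gives $(e_b/\lambda)^{s_b}\le1/(\kappa^2K)$, so $\E V(\hat a_t,a_t)=O(1/(\kappa K))$ by Lemma~\ref{lem:inner}. Since $r_1=1$ and the blocks have diameter at most $1$, we have $\Phi(a_1)\le2$. Summing Lemma~\ref{lem:pot} over $t$ gives $\E\Phi(a_{K+1})=O(1)$.

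Write $a=a_{K+1}$. We have $r_{K+1}\le1/n$ and $L_b/n\le\lambda$. By Lemma~\ref{lem:res}(b) and \eqref{eq:lip},
\[
\gap(c_{K+1})\le\sum_b\Big(\lambda\|a_b\|^{m_b-1}+\frac{L_b}n\|a_b\|\Big)\le2\lambda\sum_b\big(1+\|a_b\|^{m_b}\big)\le4\lambda\big(1+\Phi(a)\big).
\]
Taking expectations completes the proof.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:rates}}\label{app:rates}
\subsection{Proof of Lemma~\ref{lem:gauss}}
Add $\xi\sim\mathcal N(0,\sigma^2I)$ to the relevant block of $G_{S'}(z)$, where
\[
\sigma^2=\frac{104\,\omega TL^2d^{1-2/p^*}}{(n')^2\epsilon}.
\]
The $\ell_2$-sensitivity is at most $2Ld^{1/2-1/p^*}/n'$, so the R\'enyi cost is at most $\epsilon/(52T)$. The slack is used in Appendix~\ref{app:fast}. The oracle is unbiased. Jensen's inequality and the usual Gaussian moment bound give
\[
\E\|\xi\|_{p^*}^2\le\big(d\,\E|\xi_1|^{p^*}\big)^{2/p^*}\le p^*d^{2/p^*}\sigma^2=O\Big(\frac{\kappa TL^2d\ln(1/\delta)}{(n'\epsilon)^2}\Big),
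\]
as $p^*\le2\kappa$. The claim follows from $\|Y\|_*\le L+\|\xi\|_*$.\qed

\subsection{Proof of Lemma~\ref{lem:poi}}
By scaling, assume $L=1$. For $|u|\le1$ we have $\varphi_h(u)\in[0,1]$, $\sum_hh\varphi_h(u)=u$ and $\sum_h|h|\varphi_h(u)=|u|$. Also $|h(u)|\le\max\{d^{-1/s},2|u|\}$. Hence every vector $u$ with $\|u\|_s\le1$ satisfies
\begin{equation}\label{eq:mass}
\sum_{j,h}|h|^s\varphi_h(u_j)\le\sum_j\Big(\frac1d+4|u_j|^s\Big)\le5,\qquad\text{and so}\qquad\sum_{j,h}|h|^s\mu_{jh}\le5.
\end{equation}

We need two properties of the threshold. First, $\zeta(0)=0$, $0<\zeta'<1$ and $\zeta(\mu)\ge\mu-\tau\ln(1+\Gamma)$. With $\tau'=\tau\ln(1+4Hd)$, this implies
\begin{equation}\label{eq:thr1}
0\le\mu-\zeta(\mu)\le\min\{\mu,\tau'\}\qquad\text{for }\mu\in[0,1].
\end{equation}
Indeed, $\Gamma\le4Hd$ if $\tau\le1$, and $\mu\le\tau'$ otherwise. Second, put $x=e^{\mu/\tau}/\Gamma$. Then
\[
\zeta'(\mu)=\frac x{1+x}\le\ln(1+x)=\frac{\zeta(\mu)}\tau+\ln\Big(1+\frac1\Gamma\Big)\le\frac1\tau\Big(\zeta(\mu)+\frac1{4Hd}\Big).
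\]
Since $|h|^s\le4$, it follows that $\ln\nu_{jh}$ is a $(1/\tau)$-Lipschitz function of $\mu_{jh}\ge0$.

\emph{Privacy Bound:} Replace one input vector $u$ by $u'$, and mark the resulting quantities with primes. Then $|\mu_{jh}-\mu'_{jh}|\le1/n'$, so $\nu_{jh}/\nu_{jh}'\le e^{1/(n'\tau)}=e^{1/\omega}$. For $x,x'>0$ with $R=x/x'\le e^{1/\omega}$, summing the Poisson series and applying Taylor's theorem gives
\[
\mathsf D_\omega\big(\Poi(x)\,\|\,\Poi(x')\big)=\frac{x'\big(R^\omega-1-\omega(R-1)\big)}{\omega-1}\le\frac{e\omega}2\cdot\frac{(x-x')^2}{x'}.
\]
We have $1/\nu'_{jh}\le Hd|h|^s$ and
\[
(\nu_{jh}-\nu_{jh}')^2\le(\mu_{jh}-\mu'_{jh})^2\le\frac{\varphi_h(u_j)+\varphi_h(u_j')}{(n')^2}.
\]
Divergences add over the independent counts, and $Y$ is a function of the counts. By \eqref{eq:mass}, the cost is at most
\[
\frac{e\omega\chi Hd}{2(n')^2}\sum_{j,h}|h|^s\big(\varphi_h(u_j)+\varphi_h(u_j')\big)\le\frac{14\,\omega\chi Hd}{(n')^2}=\frac\epsilon{4T}.
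\]

\emph{Bias Bound:} The background intensities of $h$ and $-h$ cancel, so $\E Y_j=\sum_hh\zeta(\mu_{jh})$. The target $\bar u=\frac1{n'}\sum_iu^i$ has coordinates $\bar u_j=\sum_hh\mu_{jh}$. By \eqref{eq:thr1}, the bound $\min\{\mu,\tau'\}\le\mu^{1/s}(\tau')^{1/p}$, and H\"older's inequality,
\[
|\E Y_j-\bar u_j|\le(\tau')^{1/p}\sum_h|h|\mu_{jh}^{1/s}\le(H\tau')^{1/p}\Big(\sum_h|h|^s\mu_{jh}\Big)^{1/s}.
\]
So \eqref{eq:mass} gives $\|\E Y-\bar u\|_s\le5(H\tau')^{1/p}$, where $H\tau'=O(\ln^2(ed)\ln(1/\delta)/(n'\epsilon))$.

\emph{Moment Bound:} If $P\sim\Poi(x)$, then $\E|P-x|\le2x$ and $\E|P-x|^2=x$. H\"older's inequality gives $\E|P-x|^s\le(2x)^{2-s}x^{s-1}\le2x$. By Fact~\ref{fact:lp} and \eqref{eq:mass},
\[
\E\|Y-\E Y\|_s^s\le4\chi^{1-s}\sum_{j,h}|h|^s\nu_{jh}\le24\chi^{1-s}.
\]
Moreover $|\E Y_j|\le\sum_h|h|\mu_{jh}=\frac1{n'}\sum_i|u_j^i|$, so $\|\E Y\|_s\le1$. Therefore
\[
T^{-1/p}\big(\E\|Y\|_s^s\big)^{1/s}\le T^{-1/p}+24(\chi T)^{-1/p}.
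\]
Since $1/(\chi T)=168Hd\ln(1/\delta)/(n'\epsilon)^2$, this and the bias bound give the stated accuracy.\qed

\subsection{The Refined Bound for $p,q\le2$}\label{app:fast}
We use the following special case of the subsampling theorem of \cite{BDRS18}.

\begin{fact}\label{fact:sub}
Let $\rho,\vartheta\in(0,0.1]$. Suppose a mechanism on $\vartheta n'$ records has R\'enyi cost at most $\rho\omega'$ at every order $\omega'>1$. Run it on a uniformly random subset of $\vartheta n'$ out of $n'$ records. The result has cost at most $13\vartheta^2\rho\omega'$ at every order $1<\omega'<\ln(1/\vartheta)/(4\rho)$.
\end{fact}

Clip and rescale the blocks. Then $m=2$, $K=\Theta(\ln n)$, and $\kappa$ is as in Theorem~\ref{thm:ssp}. If $n<K$ or $(n'\epsilon)^2<d\ln(1/\delta)$, any fixed point of $\cZ$ satisfies \eqref{eq:explicit}. Otherwise, let
\[
T=\Big\lceil\min\Big\{n',\frac{(n'\epsilon)^2}{d\ln(1/\delta)}\Big\}\Big\rceil,\qquad B=\big\lceil n'\sqrt{\epsilon/T}\,\big\rceil,\qquad\vartheta=B/n'.
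\]
If $\vartheta>0.1$, use the oracle of Lemma~\ref{lem:gauss} unchanged. If $\vartheta\le0.1$, keep its noise but average the operator over a fresh uniformly random subset of $B$ records.

In the second case, the mechanism applied to the subset, with all blocks together, satisfies the hypothesis of Fact~\ref{fact:sub} with $\rho=\epsilon/(26T\omega\vartheta^2)\le1/(26\omega)$. Thus $\omega<\ln(1/\vartheta)/(4\rho)$, and each call costs at most $13\vartheta^2\rho\omega=\epsilon/(2T)$. The algorithm is therefore $(\epsilon,\delta)$-DP in both cases.

The subsampled average is unbiased and has the same norm bound, so the accuracy in Lemma~\ref{lem:gauss} is unchanged. In the original scaling,
\[
e_b=O\Big(\sqrt\kappa L_bD_b\Big[\frac1{\sqrt{n'}}+\frac{\sqrt{d\ln(1/\delta)}}{n'\epsilon}\Big]\Big).
\]
Theorem~\ref{thm:reg} bounds the expected gap by $O(\kappa\sqrt K\sum_be_b)$, which is \eqref{eq:explicit}. Since $T\le2(n')^2\epsilon$, we have $B=O(n'\sqrt{\epsilon/T})$. The number of evaluations is at most $10KTB=O(n\sqrt{\epsilon T})$, as claimed.\qed

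\section{Lower Bound}\label{app:lower}
For SCO, the rates below are known. In particular, the privacy term for $p>2$ is due to \cite{VHA25}. We include a short fingerprinting proof, in the style of \cite{BUV14,DSS15}, so that one statement covers all exponents and both gaps.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/n$, and fix $p_b\in[1,\infty]$, $d_b$, $L_b$ and $D_b$ for each block. There are a domain and a linear loss with these parameters such that every $(\epsilon,\delta)$-DP algorithm has, for some distribution,
\[
\E[\gap_{\rm SP}(\bar z)]=\E[\gap_{\rm VI}(\bar z)]=\Omega\Big(\sum_bL_bD_b\,\cE_{p_b}(d_b)\Big).
\]
\end{theorem}
\begin{proof}
The two gaps coincide for linear losses. We let the loss depend only on the block with the larger term, changing its sign if that block is the maximizing player. After rescaling, it suffices to treat one block with $L=1$ and $D=2$. Let $N$ be as in \eqref{eq:rate}. Put $J=1$ if $p\le2$, and $J=\max\{1,\lfloor\min\{d,N\}\rfloor\}$ if $p>2$. Let
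\[
k=\lfloor d/J\rfloor\ge\frac d{2J},\qquad\beta=\tfrac1{24}\min\{1,\sqrt{J/N}\}.
\]
Then $\beta J^{-1/p}=\Omega(\cE_p(d))$.

We use $J$ groups of $k$ coordinates and set any remaining coordinates to zero. The domain is $(Jk)^{-1/p}[-1,1]^{Jk}$ and the loss is $-k^{-1/p^*}\ip zx$. Draw $\mu$ uniformly from $[-\beta,\beta]^{Jk}$. Given $\mu$, a sample $x$ is supported on one uniformly random group, where its entries are independent signs with means $\mu_j$. Write the output as $\bar z=(Jk)^{-1/p}y$. Averaging also over $\mu$,
\[
\E[\gap(\bar z)]=J^{-1/p}\Big(\frac\beta2-C\Big),\qquad\text{where }C=\frac1{Jk}\sum_j\E[\mu_jy_j].
\]
It remains to show that $C\le\beta/4$.

The derivative in $\mu_j$ of the log-likelihood of $x$ is $\sigma_j(x)=x_j/(1+\mu_jx_j)$. Given $\mu$ and the group of $x$, these scores are independent, centered and bounded by $2$, and they vanish outside the group. Let $x^1,\dots,x^n$ be the samples. Integration by parts in $\mu_j$ gives
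\begin{equation}\label{eq:stein}
\E[\mu_jy_j]=\E\Big[\frac{\beta^2-\mu_j^2}2\,y_j\sum_{i=1}^n\sigma_j(x^i)\Big].
\end{equation}
If $N=n$, the Cauchy--Schwarz inequality bounds this by $\beta^2\sqrt{n/J}\le\beta/24$, and we are done.

Suppose instead that $N=n^2\epsilon^2/d$. Let $U_i=\sum_j\frac{\beta^2-\mu_j^2}2y_j\sigma_j(x^i)$, so that $C=\frac1{Jk}\sum_i\E U_i$ by \eqref{eq:stein}. Define $U_i'$ in the same way, but with $y$ computed after replacing $x^i$ by a fresh sample. Then $\E U_i'=0$ and $\E|U_i'|\le\beta^2\sqrt k$, and both $|U_i|$ and $|U_i'|$ are at most $\beta^2k$. Integrating the DP inequality over the tails of the positive and negative parts gives
\[
\E U_i\le\E U_i'+(e^\epsilon-1)\E|U_i'|+2\delta\beta^2k\le2\beta^2(\epsilon\sqrt k+\delta k).
\]
Using $k\ge d/(2J)$ and $n\delta\le1$, we conclude that
\[
C\le\beta\Big(2\sqrt2\,\beta\sqrt{N/J}+2\beta\Big)\le\frac{2\sqrt2+2}{24}\,\beta<\frac\beta4.\qedhere
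\]
\end{proof}

\end{document}
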